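# The Price of Exactness in the Burn-in of Subsampling MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive subsampling Metropolis-Hastings (MH) algorithm of Bardenet, Doucet and Holmes takes a wrong accept/reject decision with small probability. Its authors observed that it saves the most work during burn-in. Later subsampling algorithms remove the error altogether. We ask whether this can be done without losing the fast burn-in, and show that it cannot.

In a regular model with $n$ observations, a suitably tuned version of the adaptive algorithm comes within $n^{-1/2}\log n$ of the mode after reading $o(n)$ data points. It approximates the posterior in total variation, from any starting point, in $O(1)$ passes over the data. In contrast, an exact sampler with no precomputed summary makes no progress during its first $o(n)$ reads. If it reads $o(n)$ points per iteration and its state has a polynomially bounded density, it needs $(\frac14-o(1))\,n\log n$ reads in a well-specified model. The constant $\frac14$ is attained. We also find the optimal constant for misspecified models and for batches that are a fixed fraction of the data.

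## 1 Introduction

Let $x_1,\dots,x_n$ be observations from a model $p(x|\theta)$, with a uniform prior on $\Theta\subset\mathbb R^d$. Write

$$f_x(\theta)=-\log p(x|\theta),\qquad F_n=\frac1n\sum_{i=1}^n f_{x_i},$$

so that the posterior is $\pi\propto e^{-nF_n}$. With a symmetric proposal, the MH algorithm draws $u\sim\mathcal U_{(0,1)}$ and moves from $\theta$ to the candidate $\theta'$ when

$$\Lambda_n:=F_n(\theta)-F_n(\theta')>\psi:=\frac1n\log u. \tag{1}$$

The algorithm of [2], later named the confidence sampler [3], enlarges a random subsample until a concentration inequality settles (1) with error probability at most $\delta$. In the experiments of [2], the savings are modest at equilibrium and largest while the chain travels towards the mode. The cost of that journey is not analyzed there.

Much subsequent work has sought *exact* subsampling algorithms, which leave $\pi$ invariant [4, 7, 13, 16, 19]. Some rely on control variates, which must first be computed from the whole dataset. Others, such as TunaMH [19] and the Zig-Zag process with plain subsampling [4], need only a Lipschitz bound like the one used in [2]. It is then natural to ask whether the tolerance $\delta$ buys anything. Can an exact sampler burn in as fast as the confidence sampler?

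Known lower bounds do not answer this question. In [11], the cost of one relaxation time is shown to be at least of order $n/\log n$ for generalized linear models, and [15] shows that stochastic gradient Langevin dynamics can need a full pass over the data. In [19], the batch size of an exact test that preserves a given fraction of the spectral gap is bounded below for a worst-case target. These results concern sampling accuracy or relaxation, rather than the approach to the mode. The closest work is [1], where a fluid limit shows that one exact algorithm, the subsampled Zig-Zag process, slows down near the mode.

We show that such a slowdown is forced by exactness, and we determine the best possible speed. For a well-specified model, the numbers of reads needed to come within $n^{-1/2}\log n$ of the true parameter are as follows.

| Sampler | Number of reads | Proposition |
|---|---|---|
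| Confidence sampler of Section 2.2 | $O_P(n\log\log n/\log^2 n)$ | 3.2 |
| Any exact sampler | at least of order $n$ | 3.4 |
| Best exact diffuse sampler with $o(n)$ reads per iteration | $(\frac14+o(1))\,n\log n$ | 3.6 and 3.7 |

Diffuseness, defined in Section 2.3, holds for every MH chain whose proposal density is bounded by a power of $n$. The lower bounds allow nonreversible dynamics, proposals built from subsamples, and any adaptive choice of the points to read. They hold for typical data, even if the sampler is told the true parameter. We know of no earlier superlinear lower bound of this kind in fixed dimension.

Section 2 describes the algorithms. Section 3 contains the upper bound for the confidence sampler, the lower bounds, and the matching construction. Section 4 gives examples and shows that diffuseness cannot be dropped.

## 2 Approximate and exact samplers with subsampled likelihoods

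### 2.1 Assumptions and cost

The set $\Theta$ is compact and convex, with nonempty interior and diameter $D$. We assume the following.

**(A1)** The first three derivatives of $f_x$ are bounded in norm by $L$, uniformly in $x$ and $\theta$.

**(A2)** The data are i.i.d. with law $P$. The function $F=\int f_x\,P(dx)$, defined up to an additive constant, is strongly convex and has an interior minimizer $\theta^*$. The covariance matrix $J$ of $g(x)=\nabla f_x(\theta^*)$ under $P$ is positive definite.

**(A3)** Distinct parameters $\theta$ give distinct distributions $P_\theta=p(\cdot|\theta)$.

Let $H=\nabla^2F(\theta^*)$, write $|v|_A^2=v^TAv$, and set

$$\sigma^2=\min_{v\ne0}\frac{|v|_J^2}{|v|_H^2}.$$

If $P=P_{\theta^*}$, then $J=H$ and $\sigma=1$.

Call a dataset *$\mu$-regular* if $\nabla^2F_n\succeq\mu I$ on $\Theta$ and the mode $\hat\theta$ is at distance at least $\mu$ from the boundary. By standard asymptotics [18, Chapter 5], for small enough $\mu>0$ this holds with probability tending to one, and $\|\hat\theta-\theta^*\|=O_P(n^{-1/2})$.

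Let $T_k$ be the number of points read at iteration $k$, counted as one if none is read, and let $B_k=T_1+\dots+T_k$. A point read again at a later iteration is charged again. Fix radii $r_n$ such that

$$r_n\to0,\qquad r_n/e_n\to\infty,\qquad\text{where } e_n=\sqrt{(\log n)/n},$$

and let $N=\inf\{k:\|\theta_k-\theta^*\|\le r_n\}$. This ball has posterior mass $1-o_P(1)$, so burn-in cannot end before iteration $N$. We study $B_N$. The positive constants $c,C$ may change from line to line and never depend on $n$.

### 2.2 The confidence sampler with a uniform step length

We use the algorithm of [2] and only specify its inputs. The proposal is

$$\theta'=\theta+\rho e,\qquad \rho\sim\mathcal U_{(0,D)},\qquad e\text{ uniform on the unit sphere},$$

and candidates outside $\Theta$ are rejected. Random directions and random step lengths are familiar devices [6, 8]. Here they are useful because long proposals are usually cheap to decide.

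Let $\Lambda_t^*$ be the average of $f_{x_i}(\theta)-f_{x_i}(\theta')$ over $t$ points drawn without replacement. The algorithm looks at the sample sizes $t=1,2,4,\ldots$ below $n$. At the first look such that $|\Lambda_t^*-\psi|>c_t$, it stops, and it accepts if $\Lambda_t^*>\psi$. If there is no such look, it reads all the data and applies (1). We take

$$c_t=L\rho\sqrt{\frac{2\log(2/\delta_t)}{t}},\qquad \delta_t=\frac{\delta t}{2n}. \tag{2}$$

The $\delta_t$ sum to at most $\delta$ over the looks. Unlike the sequence recommended in [2], they increase with $t$, so easy decisions are almost never wrong.

### 2.3 Exact samplers

A *sampler* is a Markov chain with state $z=(\theta,y)$, where $y$ is an optional auxiliary variable. At each iteration it uses its state and fresh randomness to read data points one at a time, choosing the indices adaptively, and then outputs a new state. Its program may depend on $n$, the model and $P$. It has no other access to the data.

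Let $\lambda$ be the product of the uniform law on $\Theta$ and a law for $y$ that does not depend on the data. The initial state is independent of the data, and its density with respect to $\lambda$ is bounded by a constant. The sampler is

- *exact* if $e^{-nF_n(\theta)}\lambda(dz)$ is invariant for every dataset of size $n$;
- *diffuse* if, for some constant $A$, the density of $z_k$ with respect to $\lambda$ is at most $n^A$ for every dataset and every $k\le n^2$.

Consider a chain on $\Theta$ that either stays put or moves to a candidate whose density is at most $n^{A'}$. The density of its state grows by at most $n^{A'}$ per iteration, so it is diffuse. In particular, TunaMH with equal weights and such a proposal is exact and diffuse. The Zig-Zag process with plain subsampling, observed at regular times, is exact. The definition excludes precomputed control variates, and auxiliary variables whose target law depends on the data, as in [13].

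Figure 1 gives the exact sampler that will attain our lower bound. Fix $0<\tau<\beta'<1$ and put

$$\ell_i=f_{x_i}(\theta)-f_{x_i}(\theta'),\qquad \omega(\ell)=1-(1-\tau)e^{\ell/2}.$$

Choose $s_0>0$ such that $\omega(\ell)\in[\tau/2,\beta']$ whenever $|\ell|\le Ls_0$.

> MHTHIN$(\theta,q,\tau,\beta',s_0)$
>
> 1. Draw $\theta'\sim q(\cdot|\theta)$ and $u\sim\mathcal U_{(0,1)}$.
> 2. **If** $\theta'\notin\Theta$ or $\|\theta'-\theta\|>s_0$, **return** $\theta$.
> 3. Select each index independently with probability $\beta'$.
> 4. Read each selected $x_i$, and put $i$ in $I$ with probability $\omega(\ell_i)/\beta'$.
> 5. $Y\leftarrow\sum_{i\in I}\big[\ell_i+\log\omega(-\ell_i)-\log\omega(\ell_i)\big]$.
> 6. **If** $u<e^Yq(\theta|\theta')/q(\theta'|\theta)$, **return** $\theta'$; **else return** $\theta$.

Figure 1: One iteration of an exact MH algorithm that reads about $\beta'n$ points.

This is a randomized MH algorithm in the sense of [14]. It replaces the Poisson variables of [16, 19] with Bernoulli variables like those of [13].

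**Lemma 2.1.** *MHTHIN is reversible with respect to $\pi$.*

*Proof.* A given set $I$ is produced with probability

$$p_I(\theta,\theta')=\prod_{i\in I}\omega(\ell_i)\prod_{i\notin I}(1-\tau)e^{\ell_i/2}.$$

Exchanging $\theta$ and $\theta'$ changes the sign of every $\ell_i$. Hence $\pi(\theta')p_I(\theta',\theta)=e^Y\pi(\theta)p_I(\theta,\theta')$, and Step 6 gives detailed balance for each $I$. The restriction in Step 2 is symmetric on $\Theta^2$. □

## 3 Analysis

### 3.1 Burn-in of the confidence sampler

Let $K$ be the full-data MH kernel with the proposal of Section 2.2, and let $\tilde K$ be the kernel of the confidence sampler. In this subsection we fix a $\mu$-regular dataset, and constants depend only on $d,L,\mu,D$. We first show that a uniform step length makes close decisions rare, wherever the chain is.

**Lemma 3.1.** *From any state $\theta$, the cost $T$ of one iteration satisfies*

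$$\mathbb E[T\wedge t]\le C\sqrt{t\log\frac{4n}{\delta t}}\qquad(1\le t\le n).$$

*Moreover, $\|\tilde K(\theta,\cdot)-K(\theta,\cdot)\|_{TV}\le C\delta/\sqrt n$.*

*Proof.* Fix $e$ and $u$. For $\theta+\rho e\in\Theta$, set $\chi(\rho)=F_n(\theta+\rho e)-F_n(\theta)$ and

$$G(\rho)=\frac{\psi-\Lambda_n}{\rho}=\frac{\chi(\rho)}{\rho}+\frac{\log u}{n\rho}.$$

By strong convexity, $\chi(\rho)/\rho-\mu\rho/2$ is nondecreasing. Since $\log u<0$, so is $G(\rho)-\mu\rho/2$. The set $\{\rho:|G(\rho)|\le v\}$ therefore has length at most $4v/\mu$. For every nonincreasing $\Psi\ge0$, it follows that

$$\mathbb E\big[\Psi(|G|)\mathbb 1_{\{\theta'\in\Theta\}}\big]\le\frac4{\mu D}\int_0^\infty\Psi(v)\,dv. \tag{3}$$

By Hoeffding's inequality without replacement [9], the probability that $\Lambda_t^*-\Lambda_n$ deviates by at least $\rho v$ in a given direction is at most $e^{-tv^2/(2L^2)}$.

Put $v_t=c_t/\rho$. Continuing past the look $t$ requires a deviation towards $\psi$ of at least $\rho(|G|-v_t)$. Applying (3) with $\Psi(v)=e^{-t(v-v_t)_+^2/(2L^2)}$ gives

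$$\mathbb P(T>t)\le C\sqrt{t^{-1}\log(4n/(\delta t))}.$$

For any $t\in[1,n]$ we have $T\wedge t\le1+\sum_{s<t}s\mathbb 1_{\{T>s\}}$, where $s$ runs over the looks. Summing over this geometric sequence proves the first claim.

A wrong decision at the look $t$ requires a deviation of at least $\rho(v_t+|G|)$. This has probability at most $(\delta_t/2)e^{-tG^2/(2L^2)}$. By (2) and (3), a wrong decision occurs with probability at most

$$C\sum_{\text{looks }t}\frac{\delta\sqrt t}{n}\le\frac{C\delta}{\sqrt n}.\qquad\square$$

**Proposition 3.2.** *For $n\ge C$, any $\delta\in(0,1)$, any $\theta_0\in\Theta$ and any $k\ge1$,*

$$\mathbb EB_k\le Ck\sqrt{n\log(4/\delta)},\qquad \|\tilde K^k(\theta_0,\cdot)-\pi\|_{TV}\le2e^{-k/(C\sqrt n)}+C\delta. \tag{4}$$

*Furthermore, for $1\le t\le n$ and $r>0$,*

$$\mathbb P(B_k>t)\le Ck\sqrt{\frac1t\log\frac{4n}{\delta t}},\qquad \mathbb P(\|\theta_k-\hat\theta\|>r)\le C\,\frac{k^{-2}+n^{-1}}{r^2}+\frac{C\delta k}{\sqrt n}. \tag{5}$$

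*Proof.* The bounds on $B_k$ follow from Lemma 3.1 and Markov's inequality, since $B_k>t$ implies $\sum_{j\le k}(T_j\wedge t)\ge t$.

Now consider the chain with kernel $K$, and let $W=F_n-F_n(\hat\theta)$. If $\|\theta-\hat\theta\|=r$, then $\mu r^2/2\le W(\theta)\le Lr^2/2$. For a small constant $\eta$, the ball of radius $\eta r$ around $\hat\theta$ lies in $\Theta$, and $W\le W(\theta)/2$ on it. The proposal density is proportional to $\|\theta'-\theta\|^{1-d}$ on $\Theta$, so the chain moves into this ball with probability at least $cr$. Downhill moves thus decrease $W$ by at least $cW(\theta)^{3/2}$ in expectation.

For uphill moves, fix $e$ and let $\rho_0=\inf\{\rho:\chi(\rho)>0\}$. For $\rho>\rho_0$ we have $\chi(\rho)\ge\mu(\rho-\rho_0)^2/2$. Since $\chi e^{-n\chi}\le n^{-1}e^{-n\chi/2}$, the expected increase of $W$ is at most $Cn^{-3/2}$.

By Jensen's inequality, $w_k=\mathbb EW(\theta_k)$ therefore satisfies

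$$w_{k+1}\le w_k-cw_k^{3/2}+Cn^{-3/2}.$$

As long as $w_k$ exceeds a large multiple of $1/n$, each iteration increases $w_k^{-1/2}$ by at least a constant. Afterwards $w_k$ remains $O(1/n)$. Hence

$$w_k\le C(k^{-2}+n^{-1}). \tag{6}$$

By Lemma 3.1, the two chains can be coupled to agree for $k$ iterations except with probability $C\delta k/\sqrt n$. With Markov's inequality, this proves (5).

Let $m=\lceil\sqrt n\rceil$. By (6), there is a ball $\mathcal B\subset\Theta$ of radius $C/\sqrt n$ around $\hat\theta$ such that $K^m(\theta,\mathcal B)\ge1/2$ for all $\theta$. Let $\nu$ be the uniform law on $\mathcal B$. Since $nW\le C$ on $\mathcal B$, we have $K(\theta,\cdot)\ge cn^{-1/2}\nu$ for $\theta\in\mathcal B$.

From $\theta\in\mathcal B$, a step of length $\rho$ is accepted with probability at most $C\exp\{-n\mu(\rho-\|\theta-\hat\theta\|)^2/2\}$. So the chain stays put with probability at least $1-C/\sqrt n$. Counting only the paths with exactly one move gives

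$$K^m(\theta,\cdot)\ge m\,cn^{-1/2}(1-C/\sqrt n)^{m-1}\nu\ge c\nu\qquad(\theta\in\mathcal B).$$

Thus $K^{2m}(\theta,\cdot)\ge c\nu$ for all $\theta$, and $K^j$ contracts total variation by the factor $(1-c)^{\lfloor j/2m\rfloor}$. Finally, $\tilde K^k-K^k=\sum_{j<k}\tilde K^{k-1-j}(\tilde K-K)K^j$, and Lemma 3.1 bounds the total variation norm of this sum by $Cm\delta/\sqrt n\le C\delta$. This proves (4). □

By (4), any fixed accuracy in total variation costs $O(n)$ reads in expectation, from the worst starting point. The bias is $O(\delta)$ uniformly in $n$, whereas [2, Proposition 3.2] would give $O(\delta\sqrt n)$ here. For fixed $\delta$, taking $k$ to be a large multiple of $1/r_n$ in (5) gives

$$B_N=O_P\big(r_n^{-2}\log(nr_n^2)\big)=o_P(n).$$

Up to the logarithm, the chain approaches $\theta^*$ at the parametric rate in the number of points it has read.

### 3.2 A speed limit for exact samplers

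An exact sampler must remain correct whatever the unread data turn out to be. If the points it has read could plausibly come from a dataset for which its move goes steeply uphill, then it must make that move rarely. The next lemma quantifies this. It combines an identity of the type found in [10, 17] with a change of measure of the kind used for bandit lower bounds [12].

#### 3.2.1 A change of measure

For $j<k$, let $S$ be the set of indices read during iterations $j+1,\dots,k$. Put

$$t=|S|\le B_k-B_j,\qquad \Delta(x)=f_x(\theta_k)-f_x(\theta_j).$$

From now on, probabilities are taken over both the data and the sampler.

**Lemma 3.3.** *Consider an exact sampler for which $z_j$ has density at most $M$ for every dataset. Let $h\ge0$ be a function and $Q$ a probability measure such that $Q\ge hP$. Then*

$$Z=\Big(\int e^{\Delta}\,dQ\Big)^{n-t}\prod_{i\in S}h(x_i)e^{\Delta(x_i)}\qquad\text{satisfies}\qquad\mathbb EZ\le M.$$

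*Proof.* Let $\mathbb E_\lambda^P$ refer to a run of $k-j$ iterations on data with law $P^{\otimes n}$, started from an independent state with law $\lambda$. By the Markov property and the density bound,

$$\mathbb E\,\Phi\le M\,\mathbb E_\lambda^P\,\Phi \tag{7}$$

for every nonnegative function $\Phi$ of the data and of the run from $j$ to $k$.

Under $\mathbb E_\lambda^P$, each newly read point has law $P$ given the past of the run. Since $Q\ge hP$,

$$\mathbb E_\lambda^PZ\le\mathbb E_\lambda^Q\Big[\Big(\int e^\Delta dQ\Big)^{n-t}\prod_{i\in S}e^{\Delta(x_i)}\Big]=\mathbb E_\lambda^Q\exp\Big\{\sum_{i=1}^n\Delta(x_i)\Big\}.$$

The equality holds because, given the whole run, the unread points are i.i.d. with law $Q$.

Now condition on the dataset and let $\mathcal K$ be the kernel of the sampler. By invariance,

$$\iint\lambda(dz)\,e^{-nF_n(\theta)}\,\mathcal K^{k-j}(z,dz')\,e^{nF_n(\theta')}=\int\lambda(dz')=1.\qquad\square$$

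Suppose that the sampler only has an invariant density within a factor $n^{A}$ of the exact one. Then the last integral is at most $n^{2A}$, and all the lower bounds below remain valid.

#### 3.2.2 Moves of fixed size

**Proposition 3.4.** *For every $s>0$ there is $c>0$ with the following property. For any exact sampler and $n$ large, with probability at least $1-e^{-cn}$,*

$$\|\theta_k-\theta_0\|\le s\quad\text{for every }k\text{ such that }B_k\le cn.$$

*If the sampler is also diffuse, then with the same probability $\|\theta_k-\theta_j\|\le s$ for all $j<k\le n^2$ such that $B_k-B_j\le cn$.*

*Proof.* We may assume $s<D$. By (A1), the divergence $\mathrm{KL}(P_\vartheta\|P_\theta)$ is continuous in $(\vartheta,\theta)$ and at most $L\|\theta-\vartheta\|$. By (A3), it has a minimum $\kappa_0>0$ over $\|\theta-\vartheta\|\ge s/2$.

Take a finite net of $\Theta$ with radius $\min\{s/2,\kappa_0/(4L)\}$, and let $\varepsilon=1-e^{-\kappa_0/4}$. For each net point $\vartheta$, we use Lemma 3.3 with $h=\varepsilon$ and $Q=\varepsilon P+(1-\varepsilon)P_\vartheta$.

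Suppose that $\|\theta_k-\theta_j\|>s$, and let $\vartheta$ be the net point nearest to $\theta_j$. Jensen's inequality gives

$$\log\int e^\Delta dQ\ge-\frac{\kappa_0}4+\mathrm{KL}(P_\vartheta\|P_{\theta_k})-\mathrm{KL}(P_\vartheta\|P_{\theta_j})\ge\frac{\kappa_0}2.$$

If also $t\le cn$ with $c$ small, then

$$\log Z\ge(n-t)\kappa_0/2-t\big(LD+\log(1/\varepsilon)\big)\ge n\kappa_0/4.$$

For given $j,k,\vartheta$, this has probability at most $Me^{-n\kappa_0/4}$. A union bound over the net and the polynomially many pairs $(j,k)$ concludes. The first claim uses only $j=0$. □

#### 3.2.3 Moves near the mode

Let $R_k=|\theta_k-\theta^*|_H$. Near the mode, the best choice of $Q$ is a small tilt of $P$.

**Lemma 3.5.** *Consider an exact diffuse sampler and let $\eta\in(0,1)$. There are $s,C>0$ such that, with probability $1-o(1)$, the following hold for all $0\le j<k\le n^2$.*

*(a) $F(\theta_k)\le F(\theta_j)+Ce_n$.*

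*(b) If $B_k-B_j\le\tau n$ with $\tau\in[\eta,1]$, and $R=R_j\vee R_k$ lies in $[e_n,s]$, then*

$$F(\theta_j)-F(\theta_k)\ge\frac{1-\tau}{2\tau}\,|\theta_k-\theta_j|_J^2-C(R^3+Re_n). \tag{8}$$

*Proof.* Under $\mathbb E_\lambda^P$, list the data points in the order in which they are first read, followed by the unread ones. This list is i.i.d. with law $P$. Apply Hoeffding's inequality to each prefix of the list and each point of a $1/n$-net of $\Theta$. This gives

$$\sup_\theta\Big\|\sum_{i\in S}\big(\nabla f_{x_i}(\theta)-\nabla F(\theta)\big)\Big\|+\Big\|\sum_{i\in S}\big(g(x_i)g(x_i)^T-J\big)\Big\|\le Cne_n \tag{9}$$

except with probability $n^{-A-5}$, if $C$ is large enough. By (7) and a union bound, (9) holds along the actual run for all $j<k\le n^2$, with probability at least $1-1/n$.

For $b\in n^{-1}\mathbb Z^d$ with $\|b\|\le1/(2L)$, let $h=1+b^Tg$ and $Q=hP$. This is a probability measure because $\int g\,dP=0$. By Lemma 3.3 and a union bound, with probability at least $1-1/n$ we have $\log Z\le C\log n$ for all $j,k,b$. We work on these two events.

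Write $\xi=\theta_k-\theta_j$ and $\bar\Delta=F(\theta_k)-F(\theta_j)$. Integrating (9) along the segment from $\theta_j$ to $\theta_k$ gives

$$\sum_{i\in S}\Delta(x_i)\ge t\bar\Delta-Cne_n\|\xi\|.$$

For $b=0$, Jensen's inequality now yields $\log Z\ge n\bar\Delta-Cne_n$, which proves (a).

For (b), let $\|b\|\le CR$. We have $\Delta(x)=g(x)^T\xi+O(R^2)$ uniformly in $x$, and $\bar\Delta=O(R^2)$. Second-order expansions and (9) give

$$\log\int e^\Delta dQ=\bar\Delta+b^TJ\xi+\tfrac12|\xi|_J^2+O(R^3),$$

$$\sum_{i\in S}\log h(x_i)\ge-\tfrac t2|b|_J^2-Cn(R^3+Re_n).$$

Insert the last three displays into $\log Z\le C\log n\le CnRe_n$ to obtain

$$\bar\Delta-\frac t{2n}|b|_J^2+\Big(1-\frac tn\Big)\Big(b^TJ\xi+\frac12|\xi|_J^2\Big)\le C(R^3+Re_n).$$

Take $b=(1-\tau)\xi/\tau$. For small $s$ this is admissible after rounding to the grid, which changes the left side by $O(R/n)$. With this $b$, the left side is nonincreasing in $t$. Its value at $t=\tau n$ is $\bar\Delta+\frac{1-\tau}{2\tau}|\xi|_J^2$, which proves (8). □

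To state the main lower bound, let $\beta_c=\sigma^2/(1+\sigma^2)$. For $0<\beta<\beta_c$, define

$$\varphi(\beta)=\log\frac{\sigma^2(1-\beta)+\beta}{\sigma^2(1-\beta)-\beta},\qquad\kappa(\beta)=\frac\beta{\varphi(\beta)}.$$

Since $\varphi(\beta)=2\operatorname{artanh}\{\beta/(\sigma^2(1-\beta))\}$ is convex and vanishes at zero, $\kappa$ is decreasing. Its limit as $\beta\to0$ is $\sigma^2/2$.

**Proposition 3.6.** *Consider an exact diffuse sampler and let $0<\beta<\beta_c$. Assume one of the following:*

*(i) $\beta\le\beta_0$, where $\beta_0>0$ depends only on the model and $P$;*

*(ii) $\theta_0$ lies in a sufficiently small fixed ball around $\theta^*$, whose radius depends only on $\beta$, the model and $P$.*

*Then, for every $\varepsilon>0$,*

$$\mathbb P\Big(\max_{k\le N}T_k\le\beta n\ \text{ and }\ B_N\le(1-\varepsilon)\,\kappa(\beta)\,n\log\frac1{r_n}\Big)\longrightarrow0. \tag{10}$$

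*Proof.* On the event in (10), we have $N\le B_N\le n^2$ for large $n$. We work on its intersection with the events of Proposition 3.4 and Lemma 3.5.

*Step 1: contraction over a block of iterations.* Fix $[\tau_1,\tau_2]\subset(0,\beta_c)$ and $\varepsilon'>0$. We claim that, for every small enough $s$ and large $n$,

$$R_k\ge e^{-\varphi(\tau)-\varepsilon'}R_j \tag{11}$$

whenever $j<k\le N$, $R_j\le s$, and $B_k-B_j\le\tau n$ with $\tau\in[\tau_1,\tau_2]$.

We may assume that $x=R_k/R_j\le1$. Since $j<N$, we have $R_j\ge cr_n$. Put $a=\sigma^2(1-\tau)/\tau$, which exceeds one. In (8), use

$$F(\theta_k)-F(\theta^*)=R_k^2/2+O(R_k^3),\qquad|\theta_k-\theta_j|_J\ge\sigma(R_j-R_k),$$

and the same expansion at $\theta_j$. This gives

$$1-x^2-a(1-x)^2\ge-C(s+e_n/r_n).$$

The left side equals $(a+1)(1-x)(x-x_\tau)$, where $x_\tau=(a-1)/(a+1)=e^{-\varphi(\tau)}$. If $x<x_\tau$, it follows that $(x_\tau-x)^2\le C(s+e_n/r_n)$. As $x_\tau\ge x_{\tau_2}>0$, this proves (11).

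*Step 2: no iteration jumps to the mode.* We claim that $R_{j+1}\ge cR_j$ for all $j<N$. Apply (11) with $\tau=\beta\vee(\beta_c/2)$ and $\varepsilon'=1$. This proves the claim when $R_j\le s_*$, for a radius $s_*$ that does not depend on $\beta$ if $\beta\le\beta_c/2$.

In case (ii), Lemma 3.5(a) and strong convexity keep the chain within this radius. In case (i), choose $\beta_0\le\beta_c/2$ so small that, by Proposition 3.4, no iteration moves by more than $s_*/2$ in $H$-norm. Then $R_{j+1}\ge R_j/2$ whenever $R_j>s_*$.

*Step 3: summing over blocks.* Fix $\eta>0$ with $\beta+\eta<\beta_c$. Take $s$ as in Step 1, for the interval $[\eta,\beta+\eta]$ and $\varepsilon'=\eta^2$. Suppose that $R_0>s$, and let $j_0<N$ be the last index before $N$ with $R_{j_0}>s$. By Step 2, $R_{j_0+1}\ge cs$.

Cut the run from $j_0+1$ to $N$ into consecutive blocks, closing each block as soon as its cost reaches $\eta n$. Assign to each block the value $\tau=\eta\vee(\text{cost}/n)$. These values lie in $[\eta,\beta+\eta]$ and sum to at most $B_N/n+\eta$. Moreover, $\varphi(\tau)+\eta^2\le\tau\{1/\kappa(\beta+\eta)+\eta\}$. Applying (11) to each block gives

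$$\log\frac{cs}{Cr_n}\le\log\frac{R_{j_0+1}}{R_N}\le\Big(\frac{B_N}n+\eta\Big)\Big(\frac1{\kappa(\beta+\eta)}+\eta\Big).$$

For small $\eta$ and large $n$, this contradicts the bound on $B_N$ in (10). The probability in (10) is therefore at most $\mathbb P(R_0\le s)+o(1)\le Cs^d+o(1)$, and $s$ can be taken arbitrarily small. □

### 3.3 Attaining the limit

For MHTHIN, the quadratic term in (8) appears as a downward shift of the log acceptance ratio, as in the penalty method [5]. It remains to propose the longest moves that can pay this penalty.

**Proposition 3.7.** *For every $\beta\in(0,\beta_c)$ and $\varepsilon>0$, there is an exact, diffuse and reversible sampler on $\Theta$ such that, for any bounded initial density,*

$$\mathbb P\Big(\max_{k\le N}T_k\le\beta n\ \text{ and }\ B_N\le(1+\varepsilon)\,\kappa(\beta)\,n\log\frac1{r_n}\Big)\longrightarrow1.$$

*Proof.* *Step 1: the proposal.* Fix $0<\tau<\beta'<\beta$ and

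$$0<\gamma<1-e^{-\varphi(\tau)}=\frac2{1+\sigma^2(1-\tau)/\tau}.$$

Let $v$ attain the minimum that defines $\sigma^2$. Decompose each vector $H$-orthogonally as $w=w_\parallel+w_\perp$, with $w_\parallel$ a multiple of $v$. By the choice of $\gamma$, there is a cone $\mathcal C=\{|w_\perp|_H\le\varepsilon_1|w_\parallel|_H\}$, with $\varepsilon_1>0$, on which

$$(2-\gamma)|w|_H^2-\gamma\,\frac{1-\tau}\tau\,|w|_J^2\ge c\|w\|^2. \tag{12}$$

Choose $m_n=o(n)$ with $m_nr_n^2\to\infty$. At every iteration, the sampler reads the first $m_n$ points and computes their maximum likelihood estimate $\tilde\theta$. Thus $\|\tilde\theta-\theta^*\|=o_P(r_n)$. With $w=\theta-\tilde\theta$, and small constants $\eta<\gamma$ and $s$, define

$$\xi(\theta)=\begin{cases}-\eta w&\text{if }\|w\|>s,\\-\eta(w+w_\perp)&\text{if }\|w\|\le s\text{ and }w\notin\mathcal C,\\-\gamma w&\text{if }\|w\|\le s\text{ and }w\in\mathcal C.\end{cases}$$

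With probability $1-1/n$, the candidate is uniform on the ball of radius $1/n$ around $\theta+\xi(\theta)$. We call this the main proposal. Otherwise the candidate is uniform on $\Theta$. Then $c/n\le q\le Cn^d$ on $\Theta^2$.

We run MHTHIN with this $q$. The chain is diffuse, and it is exact by Lemma 2.1. Each iteration reads at most $\beta n$ points, except with probability $e^{-cn}$.

*Step 2: main proposals are accepted.* Condition on data for which $\|\tilde\theta-\theta^*\|=o(r_n)$ and (9) holds with $S=\{1,\dots,n\}$. Such data have probability $1-o(1)$. Let $\|\theta-\theta^*\|>r_n$, and let $\theta'$ be a main proposal. For small $\eta$ and $s$, it passes Step 2 of Figure 1.

The summand $\zeta(\ell)=\ell+\log\omega(-\ell)-\log\omega(\ell)$ is odd, with $\zeta'(0)=1/\tau$. Hence

$$\omega(\ell)\zeta(\ell)=\ell-\frac{1-\tau}{2\tau}\ell^2+O(|\ell|^3).$$

The indices enter $I$ independently, so $\operatorname{Var}Y\le Cn\|\theta'-\theta\|^2$ and

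$$\frac{\mathbb EY}n=F_n(\theta)-F_n(\theta')-\frac{1-\tau}{2\tau n}\sum_{i=1}^n\ell_i^2+O(\|\theta'-\theta\|^3). \tag{13}$$

Replacing $F_n$ by $F$, $\tilde\theta$ by $\theta^*$, and $\theta'$ by $\theta+\xi$ changes (13) by $o(\|w\|^2)$.

In the first case of the definition of $\xi$, convexity shows that $F$ decreases by at least $c\eta\|w\|^2$, while the other terms are $O(\eta^2\|w\|^2)$. In the other two cases, (13) equals

$$-w^TH\xi-\frac12|\xi|_H^2-\frac{1-\tau}{2\tau}|\xi|_J^2+O(s\|w\|^2)+o(\|w\|^2).$$

In the second case, $-w^TH\xi\ge\eta|w|_H^2$, and the two quadratic terms are $O(\eta^2\|w\|^2)$. In the third case, the first three terms equal $\gamma/2$ times the left side of (12).

Choosing first $\eta$ and then $s$ small, we obtain $\mathbb EY\ge cn\|w\|^2$ in all three cases. The move is accepted whenever $Y\ge C\log n$. Since $nr_n^2/\log n\to\infty$, Chebyshev's inequality bounds the probability of rejection by $C/(nr_n^2)=o(1/\log n)$.

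*Step 3: counting iterations.* For any fixed $C$, with probability $1-o(1)$, every iteration up to $N\wedge C\log n$ accepts a main proposal. Each such move multiplies $|w|_H$ by at most $1-\eta+o(1)$. The first case therefore occurs $O(1)$ times.

The ratio $|w_\perp|_H/|w_\parallel|_H$ is initially $O_P(1)$, because $\theta_0$ has a bounded density. Up to errors $O_P(1/(nr_n))=o_P(1/\log n)$, it is multiplied by $(1-2\eta)/(1-\eta)$ in the second case and is unchanged in the others. The second case therefore occurs $O_P(1)$ times.

All remaining moves multiply $|w|_H$ by $1-\gamma+o(1)$. Hence

$$B_N\le\beta nN\le(1+o_P(1))\,\frac{\beta\,n\log(1/r_n)}{-\log(1-\gamma)}$$

with probability $1-o(1)$. Taking $\tau$ close to $\beta$, and $\gamma$ close to $1-e^{-\varphi(\tau)}$, completes the proof. □

A sampler that reads $o(n)$ points per iteration falls under Proposition 3.6(i) for every small $\beta$. Conversely, we can let $\beta$ and $\varepsilon$ tend to zero slowly with $n$ in Proposition 3.7. The optimal burn-in cost of exact diffuse samplers with $o(n)$ reads per iteration is therefore

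$$\Big(\frac{\sigma^2}2+o(1)\Big)\,n\log\frac1{r_n}.$$

For $r_n=n^{-1/2}\log n$, this is $(\sigma^2/4+o(1))\,n\log n$.

## 4 Examples

### 4.1 Logistic regression

Consider a well-specified logistic regression whose true parameter is interior to $\Theta$. Suppose that the covariates are bounded and have a nonsingular second-moment matrix. Then (A1)–(A3) hold with $\sigma=1$, and

$$\kappa(\beta)=\frac{\beta}{-\log(1-2\beta)},\qquad0<\beta<\tfrac12.$$

Near the mode, an exact diffuse sampler that reads a fraction $\beta$ of the data can at best multiply its distance to $\theta^*$ by about $1-2\beta$. With small batches, the best factor is $e^{-2}$ per pass over the data. Neither factor depends on the dimension or on the law of the covariates.

### 4.2 A Gaussian example

In [2, Section 4.3], a model $\mathcal N(\theta,1)$ is fitted to data with variance $\sigma_{\mathcal X}^2$, and a heuristic suggests that the equilibrium cost scales as $\sigma_{\mathcal X}^2n$. To satisfy (A1), truncate the model and the data to a large interval. Then $J=\sigma_{\mathcal X}^2$, and $H$ is the variance of $P_{\theta^*}$, which is close to one.

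The optimal burn-in cost of exact diffuse samplers with small batches is thus asymptotic to $\sigma_{\mathcal X}^2\,n\log n/(4H)$. The variance that appears heuristically at equilibrium gives the exact constant for burn-in.

### 4.3 On the diffuseness assumption

Proposition 3.6 fails without diffuseness. An exact chain can store the log likelihood that it gains early and spend it later on one long jump.

Suppose that $\theta_0$ is bounded away from $\theta^*$. Add to the sampler of Proposition 3.7 a coordinate $y\ge0$ with the standard exponential law, so that the acceptance ratio gains a factor $e^{y-y'}$. The main proposal is now uniform on a ball of radius $1/n$ in $\mathbb R^{d+1}$, and the other component is uniform on $\Theta\times[0,n]$. The center of the ball is

- $(\theta+\xi(\theta),\,y+c_0n)$ if $y\le\sqrt n$;
- $(\theta+\xi(\theta),\,y)$ if $y>\sqrt n$ and $\|w\|>s'$;
- $(\tilde\theta,\,1)$ if $y>\sqrt n$ and $\|w\|\le s'$.

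For small $c_0$, the first move has $\mathbb EY\ge2c_0n$, so it is accepted with probability $1-o(1)$. After a bounded number of further moves, $\|w\|\le s'$. By (13), the final jump has $\mathbb EY\ge-Cns'^2$. For small $s'$, this is outweighed by $y-y'=c_0n+O_P(1)$. The jump is therefore accepted with probability $1-o(1)$, and $B_N=O_P(n)$.

This also shows that the order $n$ in Proposition 3.4 is optimal, even when each iteration reads an arbitrarily small fixed fraction of the data.

## 5 Conclusion

The small probability of a wrong decision gives the confidence sampler a burn-in that no exact sampler can match. It approaches the mode at nearly the parametric rate, and it gets there before any exact sampler has made progress. Exact diffuse samplers with small batches need $(\sigma^2/4+o(1))\log n$ passes over the data, and this number is attained. What slows them down is pointwise accuracy of the invariant density. Accuracy in total variation is compatible with a fast burn-in.

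These results support the practice of starting an exact subsampling chain with an inexact phase. They are asymptotic, and they concern fixed dimension, bounded derivatives and a strongly convex limiting loss. Proposition 3.7 bounds the time to reach the ball of radius $r_n$, and we have not analyzed mixing inside that ball. Under diffuseness, we have also left open the case of a distant start with batches larger than $\beta_0n$, where the answer may depend on the global shape of the model.
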